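# What does label noise cost a labeled branching program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour, Nock and Williamson traced the failure of convex boosters under label noise to the linear model class. One of their remedies is the labeled branching program, which they boost in nearly $\gamma^{-2}$ steps from edge $\gamma$. We ask how large such a program must be before it is a remedy. For read-once programs on data with finitely many margins, we answer up to constant factors, for every strictly proper differentiable loss. As the size grows, the best achievable risk descends a staircase with steps at
$$\gamma^{-2},\quad \gamma^{-8/3},\quad \gamma^{-26/9},\quad \dots,\quad \gamma^{-(3-3^{1-k})},\quad\dots$$
and after the $k$-th step the programs are exactly as good as polynomials of degree $k$. Consequently, for every $\alpha<3$ and every positive noise rate, there are data of margin $\gamma$ on which the convex booster stays at nearly fair-coin accuracy for $\gamma^{-\alpha}$ steps, however it splits and merges.

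## 1 Introduction

Long and Servedio [5] showed that random label noise can reduce a convex potential booster to guessing, on data that are separable with a margin. Mansour, Nock and Williamson [7] argued that the fault lies with the linear model. Their booster, ModaBoost, keeps the convex loss and learns other architectures, and on the data of [5] each of these reaches the Bayes posterior.

One architecture seems to offer both speed and robustness. A *labeled branching program* (LBP) routes an observation through an acyclic graph of weak hypotheses and adds up the real labels met on the way. When the graph is a chain, this is a linear separator. When only the leaves have labels, it is a classical branching program [6], for which noise-tolerant boosters exist [3, 4]. The rate proved in [7] for LBPs is of order $\gamma^{-2/(1-c)}$ for any $c\in(0,1)$, almost that of linear separators.

However, all clean labels in the data of [5] are positive, so the constant at the root is already optimal there. This leaves a natural question: *is an LBP still robust at the size at which it is fast?* More precisely, which posteriors can an LBP of a given size express?

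*Our first contribution* answers this on data where an example of type $t$ has independent features of mean $t\gamma$. Put
$$\alpha_k=3-3^{1-k},\qquad\text{so that}\qquad \alpha_0=0,\quad \alpha_{k+1}=2+\alpha_k/3 .$$
Between sizes $\gamma^{-\alpha_k}$ and $\gamma^{-\alpha_{k+1}}$, the best read-once LBP has the same limiting risk as the best polynomial of degree $k$ in $t$ (Theorem 1). The graph may depend on the distribution, the labels may be arbitrarily large, and no logarithmic factor is lost. To our knowledge, no lower bound beyond the sampling bound $\gamma^{-2}$ was known for labeled programs.

*Our second contribution* is a negative result in the style of [5] for this architecture. For each $r\ge2$ we give data that need only about $\gamma^{-2}$ nodes without noise. With noise, below size $\gamma^{-(3-9^{1-r})}$, every program whose risk is at most that of the best constant is nearly as bad as a fair coin. Above this size, the Bayes risk is attainable (Theorem 2). The negative part applies to the iterates of ModaBoost, for symmetric and asymmetric losses alike.

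Section 2 gives the setting, Section 3 the staircase, and Section 4 its consequences under noise. Section 5 works out an example and Section 6 concludes. Earlier work is discussed in Appendix I, and the proofs are in Appendix II.

## 2 Definitions and setting

**Losses.** As in [7, 9], we fix a strictly proper differentiable loss whose pointwise Bayes risk $\underline L$ is finite on $[0,1]$. Thus $\underline L$ is continuous, strictly concave, and differentiable on $(0,1)$. With the canonical link, a prediction $z\in\mathbb R$ on label $y\in\{0,1\}$ incurs the convex surrogate $(-\underline L)^\star(z)-yz$. If the true posterior is $p$, the expected surrogate exceeds its infimum by
$$D_p(z)=\max_{q\in[0,1]}\{(q-p)z+\underline L(q)-\underline L(p)\}.$$
The following facts are immediate from this formula.

- **(L1)** $D_p$ is nonnegative, convex and 1-Lipschitz. Also $D_1(z)\to0$ and $D_0(-z)\to0$ as $z\to+\infty$.
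- **(L2)** For $p\in(0,1)$, $D_p$ vanishes only at $z_p=-\underline L'(p)$, and $D_p(z)\ge\min\{p,1-p\}|z|-C$ for a constant $C$. The map $p\mapsto z_p$ is strictly increasing.
- **(L3)** $D_p(z)=D_q(z)-(p-q)z+\underline L(q)-\underline L(p)$.

**Labeled branching programs.** An LBP is a finite rooted acyclic graph. Each inner node $v$ tests a feature $x_i\in\{\pm1\}$ and has two outgoing arcs, to nodes $v^+$ and $v^-$, which may coincide. Nodes and arcs carry real labels. The output $H(x)$ is the sum of the labels on the path of $x$. The *size* is the number of inner nodes.

All our programs are *read-once*: no path tests the same feature twice.

This matches the split-merge construction of [7]. A set of leaves that are split together there is one inner node here, and the two new labeled leaves are its outgoing arcs. Size is therefore the number of splits requested from the weak learner. The program is read-once whenever the weak learner does not repeat itself.

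**Data.** A *profile* consists of a finite set $\mathcal T\subset\mathbb R\setminus(-1,1)$ of types, probabilities $\pi_t>0$, and posteriors $b_t\in[0,1]$. For small $\gamma>0$, an example is drawn as follows.

1. Draw a type $t$ from $\pi$.
2. Draw independent features $x_1,x_2,\ldots\in\{\pm1\}$ of mean $t\gamma$.
3. Independently, draw the label $y=1$ with probability $b_t$.

The *clean class* is $\operatorname{sign}(t)$, and the *clean error* of $H$ is $\Pr[tH(x)\le0]$. *Label noise at rate* $\eta\in[0,1/2)$ is the choice $b_t=1-\eta$ for $t>0$ and $b_t=\eta$ for $t<0$.

The running average of the features tends to $t\gamma$ almost surely. So $b_t$ is the Bayes posterior, and the clean data have margin at least $\gamma$. The weak learner that always returns an unused feature has edge at least $\gamma$ on the clean data, for any weights depending on the class and on the features used so far. The infinite supply of features is only a convenience, since a program of size $N$ reads at most $N$ of them.

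Write $P_s$ and $E_s$ for probability and expectation when the features have mean $s$. The *regret* of $H$, that is, its risk minus the Bayes risk, is
$$\operatorname{Reg}(H)=\sum_{t\in\mathcal T}\pi_t\,E_{t\gamma}\big[D_{b_t}(H)\big].$$
Let $\operatorname{Reg}^*(N)$ be its infimum over LBPs of size at most $N$.

Limits are taken along an arbitrary sequence $\gamma\to0$, with the loss and the profile fixed. The size bound $N\ge1$ and the programs depend on $\gamma$. Implied constants do not.

## 3 Small programs behave like polynomials

A chain of $\gamma^{-2}$ nodes estimates $t$ with bounded variance. Branching lets a program multiply estimates, and so reach higher powers of $t$.

**Lemma 1.** *For every $k\ge0$ there are LBPs $U_k$ of size $O(\gamma^{-\alpha_k})$ such that, for all $t\in\mathcal T$,*
$$E_{t\gamma}[U_k]=t^k+o(1)\qquad\text{and}\qquad E_{t\gamma}[U_k^2]=O(1).$$

The proof is in Appendix II.1. The main work is the converse: no graph and no choice of labels produces a higher power more cheaply.

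**Lemma 2.** *Let $k\ge0$, $|\mathcal T|\ge k+2$ and $\varepsilon\in(0,1)$. Let $H$ be LBPs of size at most $N$, where $N\gamma^{\alpha_{k+1}}\to0$. Suppose that $E_{t\gamma}|H|=O(1)$ for all $t\in\mathcal T$. Then there are sets of paths $A$ and polynomials $Q$ of degree at most $k$, both depending on $\gamma$, such that for small $\gamma$ and all $t\in\mathcal T$,*
$$P_{t\gamma}(A)\ge1-\varepsilon\qquad\text{and}\qquad E_{t\gamma}[H\mid A]=Q(t)+o(1).$$

The proof is in Appendix II.2–II.4. The conditioning removes rare paths with huge labels, which can change the mean of $H$ without helping its risk.

Define the regret of the best polynomial of degree at most $k$:
$$R_k=\inf_{\deg Q\le k}\ \sum_{t\in\mathcal T}\pi_t\,D_{b_t}(Q(t)).$$

**Theorem 1.** *Suppose that $0<b_t<1$ for all $t$, and let $k\ge0$.*

1. *If $N\gamma^{\alpha_k}\to\infty$, then $\limsup\operatorname{Reg}^*(N)\le R_k$.*
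2. *If $N\gamma^{\alpha_{k+1}}\to0$, then $\liminf\operatorname{Reg}^*(N)\ge R_k$.*

*In particular, if $k\ge1$ and $R_k<\theta<R_{k-1}$, then the smallest LBP with regret at most $\theta$ has size*
$$\Theta\big(\gamma^{-(3-3^{1-k})}\big).$$

The proof is in Appendix II.5. The loss and the profile set the heights of the steps. Their locations depend on the architecture alone.

## 4 Noise defeats the convex booster on small programs

Without noise, the loss rewards any large prediction of the right sign, and a linear function of $t$ provides one. With noise, it asks for the same finite prediction on all types of a class. A polynomial of low degree cannot comply.

**Corollary 1.** *Take label noise at rate $\eta\in(0,1/2)$ and any profile with $n$ types, in which both classes occur. For every sufficiently small $\theta>0$, the smallest LBP with regret at most $\theta$ has size $\Theta(\gamma^{-(3-3^{2-n})})$.*

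The proof is in Appendix II.5. For instance, if each class has examples of margins $\gamma$ and $2\gamma$, then approaching the noisy Bayes risk takes $\Theta(\gamma^{-26/9})$ nodes. For suitable profiles, classification has the same threshold as the risk.

**Theorem 2.** *Fix $\eta\in(0,1/2)$, $\delta>0$ and an integer $r\ge2$. Put $\beta=3-9^{1-r}$. There are $2r$ types and probabilities $\pi_t$ with the following properties.*

- **(a)** *Without noise, if $N\gamma^2\to\infty$, then some LBPs of size $N$ have regret and clean error tending to $0$.*
- **(b)** *With noise at rate $\eta$, suppose that $N\gamma^\beta\to0$. Then any LBPs of size at most $N$ whose regret is at most that of the best constant have clean error at least $1/2-\delta-o(1)$.*
- **(c)** *With noise at rate $\eta$, if $N\gamma^\beta\to\infty$, then $\operatorname{Reg}^*(N)\to0$. If moreover $z_\eta<0<z_{1-\eta}$, then any programs with regret tending to $0$ have clean error tending to $0$.*

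The proof is in Appendix II.6. The extra condition in (c) says that the Bayes prediction itself has the right sign. It holds for all symmetric losses.

**Effect on ModaBoost.** When it grows an LBP, ModaBoost first fits the constant at the root. Each later coefficient comes from an exact line search, so the risk never increases. Hence, with the weak learner of Section 2, part (b) applies to every iterate up to any $o(\gamma^{-\beta})$ number of splits. This holds for every rule for choosing and merging leaves, and it still holds if all labels are refitted after each split. Since $\beta\to3$ as $r\to\infty$, every exponent below 3 is defeated by some profile.

**The limit 3 is reached without labels.** On any profile with label noise, add up features until the sum hits $\pm w$ or $w^2$ features have been read, where $w=\lceil a/\gamma\rceil$. This classical sequential test has $O(a^3\gamma^{-3})$ nodes. It finds the clean class with probability tending to 1 as $a\to\infty$. So the speed-up that inner labels give on clean data shrinks, under noise, from a factor $\gamma^{-1}$ to a factor $\gamma^{-9^{1-r}}$.

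## 5 Toy example

Take the square loss, for which $D_p(z)=(z-2p+1)^2/4$ when $|z|\le1$. Let the type be uniform on $\{-1,1,3,5\}$ and let $\eta=1/4$. The Bayes predictions are $(-\frac12,\frac12,\frac12,\frac12)$. Their least-squares polynomial fits take values in $(-1,1)$, so these fits attain $R_k$. Theorem 1 gives:

| Size $N$ | Degree | Best predictions on the four types | Limiting regret |
|---|---|---|---|
| $N\ll\gamma^{-2}$ | 0 | $0.25,\ 0.25,\ 0.25,\ 0.25$ | $15/320$ |
| $\gamma^{-2}\ll N\ll\gamma^{-8/3}$ | 1 | $-0.2,\ 0.1,\ 0.4,\ 0.7$ | $6/320$ |
| $\gamma^{-8/3}\ll N\ll\gamma^{-26/9}$ | 2 | $-0.45,\ 0.35,\ 0.65,\ 0.45$ | $1/320$ |
| $\gamma^{-26/9}\ll N$ | 3 | $-0.5,\ 0.5,\ 0.5,\ 0.5$ | $0$ |

## 6 Discussion and conclusion

Our results support the view in [7] that parameterisation is what matters, and they measure its cost. An LBP has two memories. Its current node can be read, but each state costs a node. Its running sum is free, but the program cannot read it. Noise requires the prediction to level off, and the program must arrange this without seeing the sum. A single clipping of the final sum to $[z_\eta,z_{1-\eta}]$ would bring the size back to order $\gamma^{-2}$.

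The results have two limits. First, the read-once assumption is needed. Majority on $n$ bits has branching programs of size $O(n\log^3n)$ if features may be reread [10]. Second, our upper bounds exhibit good programs, but we do not show that a greedy booster finds them. Whether a natural split-merge rule attains the exponents $\alpha_k$ remains open.

# Appendix

Lemmas that appear only here are indexed by letters.

## I Earlier work and borrowed ideas

**Convex losses.** The lower bound of [5] concerns linear combinations of weak hypotheses. The rare examples of large margin in Theorem 2 play the same role as theirs. Daniely, Linial and Shalev-Shwartz [2] prove agnostic lower bounds for feature spaces fixed before the data. They too use the fact that a controlled polynomial of low degree barely changes across the margin. Their bounds do not cover a graph chosen after the data. The positive results in [3, 4] use unlabeled programs and are not based on minimising a convex potential.

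**Branching programs and coins.** Detecting a small bias with a read-once program that has Boolean output is the *coin problem*; see [11]. Braverman, Garg and Zamir [1] found its cube-root threshold: with $n$ coins of bias $n^{-c}$, the necessary width changes from logarithmic to polynomial at $c=1/3$. Inequality (3) below is a form of that phenomenon, and we use it only as a tool. Playing two quadratic quantities against each other to obtain a cube root, as in Lemma A, is analogous to the second-moment and spread argument of Paterson et al. [8].

Those results do not apply to real-valued path sums, which detect bias $\gamma$ with $\gamma^{-2}$ nodes. The new ingredients here are the inequality for labeled programs, its iteration in II.4, and the matching construction. Lemma C adapts two classical arguments, Lévy's maximal inequality and the John–Nirenberg iteration. The gate in II.1 is a truncated version of Wald's sequential test.

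## II Proofs

### II.1 Proof of Lemma 1

Programs on disjoint features can be added. Move the leaf labels of the first onto the incoming arcs, and identify all its leaves with the root of the second. Sizes add and the summands are independent. Programs can also be scaled.

Take $U_0=1$, and suppose $U_k$ has been built. Put $w=\lceil\gamma^{-\alpha_k/3}\rceil$. Since $\alpha_k<3$, we have $w\gamma\to0$.

The *gate* adds up fresh features until the sum hits $\pm w$ or $w^2$ features have been read. Its value $G$ is $\pm1$ in the first case and $0$ otherwise. It has at most $2w^3$ inner nodes.

Reflection matches the paths that hit $w$ with those that hit $-w$, and their probabilities have ratio $((1+s)/(1-s))^w$. Therefore
$$E_s[G]=P_s(G\ne0)\,\tanh(w\operatorname{artanh}s).$$
Let $\kappa_w=P_0(G\neq0)$. Each $\kappa_w$ is positive, and the central limit theorem gives $\inf_w\kappa_w>0$. Pinsker's inequality on $w^2$ features gives $|P_s(G\ne0)-\kappa_w|=O(w|s|)$. Hence
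$$E_{t\gamma}[G]=\kappa_ww\gamma\,(t+o(1)).$$

Attach a copy of $U_k$ to the exit $G=1$ and a copy of $-U_k$ to the exit $G=-1$. After scaling, this computes $GU_k/(\kappa_ww\gamma)$ with $G$ and $U_k$ independent. This block has size $O(w^3)$, mean $t^{k+1}+o(1)$, and variance $O((w\gamma)^{-2})$.

Let $U_{k+1}$ be the average of $\lceil(w\gamma)^{-2}\rceil$ independent blocks. It has the same mean and variance $O(1)$. Its size is $O(w\gamma^{-2})=O(\gamma^{-\alpha_{k+1}})$. ∎

### II.2 Slopes

All biases below lie in $[-1/2,1/2]$. Since the program is read-once, its path has the same law as if each inner node $v$ had its own independent coin $\xi_v\in\{\pm1\}$ of mean $s$. We use this representation and fix a topological order. Sums over $v$ range over inner nodes.

Let $I_v$ indicate that the path visits $v$. It depends only on the coins before $v$. Put $p_v(s)=E_s[I_v]$.

Let $H_v^\pm$ be the sum of the labels collected after $v$, when $v$ is left by its arc $\pm$. It depends only on the coins after $v$. The *slope of $H$ at $v$ for bias $s$* is
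$$d_v=\tfrac12E_s[H_v^+-H_v^-].$$
When the path leaves $v$, the conditional $E_s$-expectation of $H$ given the path so far changes by $(\xi_v-s)d_v$. Telescoping gives an identity that holds **on every path**:
$$H=E_s[H]+\sum_vI_v(\xi_v-s)\,d_v. \tag{1}$$
Under $P_s$, the variables $I_v(\xi_v-s)$ are martingale differences. They have mean zero, and
$$E_s\big[I_u(\xi_u-s)\,I_v(\xi_v-s)\big]=(1-s^2)\,p_v(s)\,\mathbf 1_{u=v}. \tag{2}$$
The *mass* $\|H\|_s$ is the $E_s$-expectation of the sum of the absolute values of the labels on the path.

**Lemma A.** *Let $H$ have size at most $N$, and let $d_v$ be its slopes for bias $s$. Write $p_v=p_v(s)$ and $V=\operatorname{Var}_s(H)$. Then*
$$\sum_vp_vd_v^2\le\tfrac43V,\qquad \sum_vp_v^2|d_v|\le\tfrac83\|H\|_s,$$
$$\sum_vp_v|d_v|\le2\min\big\{(NV)^{1/2},\ (NV\|H\|_s)^{1/3}\big\}.$$

*Proof.* The first bound follows from (1) and (2).

For the second, note that slopes are linear in the labels. By the triangle inequality it suffices to treat a program $F$ with one label equal to 1 and all others 0. Then $F$ and $F_v^\pm$ take values in $\{0,1\}$, and $\|F\|_s=E_s[F]$.

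Reveal the coins in *reverse* topological order. We can write $F$ as $I_v\xi_v(F_v^+-F_v^-)/2$ plus a term that does not depend on $\xi_v$. When $\xi_v$ is revealed, $F_v^\pm$ is known, and $I_v$ is independent of everything revealed so far. So the Doob martingale of $F$ has increment $p_v(\xi_v-s)(F_v^+-F_v^-)/2$. Since $(F_v^+-F_v^-)^2=|F_v^+-F_v^-|$, we get
$$E_s[F]\ge\operatorname{Var}_s(F)=\frac{1-s^2}4\sum_vp_v^2\,E_s|F_v^+-F_v^-|\ge\frac38\sum_vp_v^2|d_v|.$$

For the third bound, Cauchy–Schwarz and $\sum_vp_v\le N$ give the first term of the minimum. Hölder's inequality applied to $p_v|d_v|=1\cdot(p_vd_v^2)^{1/3}(p_v^2|d_v|)^{1/3}$ gives the second. ∎

Let $B$ be the event that the path ends in a given set of leaves. Then $\mathbf 1_B$ is an LBP with variance and mass at most 1. Taking expectations in (1) under $P_{s'}$ and letting $s'\to s$ shows that $\frac{d}{ds}P_s(B)=\sum_vp_v(s)d_v$. Lemma A therefore gives
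$$|P_s(B)-P_{s'}(B)|\le2N^{1/3}|s-s'|. \tag{3}$$

### II.3 Two pruning lemmas

To *prune* a graph is to turn some inner nodes into new leaves, by deleting their outgoing arcs and discarding nodes that become unreachable. The new path is an initial segment of the old one. In particular, no $p_v(s)$ increases.

Assume $|\mathcal T|\ge2$ and put
$$\rho=2N^{1/3}\gamma\operatorname{diam}(\mathcal T).$$
By (3), the probability of any set of leaves varies by at most $\rho$ between types. Call a graph *balanced* if
$$p_v(t\gamma)\le(1+\sqrt\rho)\,p_v(t'\gamma)\qquad\text{for all inner nodes }v\text{ and all }t,t'\in\mathcal T.$$

**Lemma B.** *If $\rho\le1$, every graph of size at most $N$ has a balanced pruning whose new leaves have total probability at most $2|\mathcal T|^2\sqrt\rho$ under each type.*

*Proof.* Go through the nodes in topological order. Turn a node into a leaf if it violates the condition in the current graph. Later prunings do not change the probabilities of earlier nodes, so the result is balanced.

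Let $B$ be the event of ending at a new leaf that violates the condition for a given pair $(t,t')$. Then
$$\sqrt\rho\,P_{t'\gamma}(B)\le P_{t\gamma}(B)-P_{t'\gamma}(B)\le\rho.$$
So $B$ has probability at most $\sqrt\rho+\rho\le2\sqrt\rho$ under every type. Sum over the pairs. ∎

**Lemma C.** *Suppose that $P_s(|H|>\lambda)\le\varepsilon<1/2$ for some $\lambda>0$. One can prune the graph and relabel only the new leaves so that the resulting LBP $\tilde H$ satisfies*
$$P_s(\text{the path ends at a new leaf})\le10\varepsilon,\qquad E_s[\tilde H^2]\le21\lambda^2,\qquad\|\tilde H\|_s\le2\|H\|_s .$$

*Proof.* Let $Y_v$ be the sum of the labels on a path started at $v$, including the label of $v$. Let $m_v$ be a median of $Y_v$ under $P_s$. Along the path $v_0,v_1,\dots$, define
$$Z_i=(\text{sum of the labels strictly before }v_i)+m_{v_i}.$$
The last value of $Z$ is $H$, and each increment of $Z$ depends only on the arc taken. Also $|Z_0|\le\lambda$, because $\varepsilon<1/2$.

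Consider the first $i$ with $|Z_i|>\lambda$, if there is one. With conditional probability at least $1/2$, the remainder $H-Z_i$ is zero or has the sign of $Z_i$. Hence
$$P_s\big(\max_i|Z_i|>\lambda\big)\le2\varepsilon.$$

Call an inner node *wild* if, on a path started there, $Z$ moves more than $2\lambda$ away from its initial value with probability greater than $1/5$. Such a move forces $\max_i|Z_i|>\lambda$. By the Markov property at the first wild node, the path meets a wild node with probability at most $10\varepsilon$.

Turn each wild node $v$ into a leaf with label $m_v$. Then $\tilde H$ is the value of $Z$ at the end of the pruned path. Since $|m_v|\le2E_s|Y_v|$, the mass at most doubles.

It remains to bound the second moment. Every arc is taken with conditional probability at least $1/4>1/5$. So an arc leaving a node that is not wild changes $Z$ by at most $2\lambda$. Along the pruned path, put a mark whenever $Z$ has moved more than $2\lambda$ since the previous mark, or since the start. Let $J$ be the number of marks.

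By the Markov property, $P_s(J\ge j)\le5^{-j}$. Each marked stretch moves $Z$ by at most $4\lambda$, and the final stretch moves it by at most $2\lambda$. Thus $|\tilde H|\le(4J+3)\lambda$, and
$$E_s(4J+3)^2\le9+\sum_{j\ge1}(32j+8)5^{-j}=21.\qquad∎$$

### II.4 Proof of Lemma 2

We first expand $H$ in a Newton basis in $t$, with martingales as coefficients. We then show that the means of these coefficients on $A$ hardly depend on $t$. Note that $\rho\to0$, because $\alpha_{k+1}<3$.

**Step 1: the expansion.** Choose distinct types $t_0,\dots,t_k$. Put $\omega_j(t)=\prod_{i<j}(t-t_i)$ and $\varepsilon_j=25^{\,j-k-1}\varepsilon$.

For $j=0,\dots,k+1$ we build successive prunings $G_j$ of the graph $G_0$ of $H$, an LBP $H_j$ on $G_j$, and numbers $c_i$ and $d_v^{(i)}$ for $i<j$. Let $A_j$ be the event that the path in $G_j$ ends at a leaf of $G_0$. In the current graph $G_j$, write
$$M_i^t=c_i+\sum_vI_v(\xi_v-t\gamma)\,d_v^{(i)}.$$
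We maintain the following for small $\gamma$ and all $t\in\mathcal T$, with probabilities computed in $G_j$.

- **(I1)** $P_{t\gamma}(A_j)\ge1-\varepsilon_j$.
- **(I2)** On $A_j$, we have $H=\sum_{i<j}\omega_i(t)M_i^t+\omega_j(t)H_j$.
- **(I3)** For $i<j$, we have $c_i=O(1)$ and $\sum_vp_v(t\gamma)(d_v^{(i)})^2=O(1)$.
- **(I4)** If $j\ge1$, then $G_j$ is balanced and $\|H_j\|_{t\gamma}=O\big((N\gamma^{\alpha_j})^{1/2}\big)$.

For $j=0$, take $H_0=H$. Now assume these properties for some $j\le k$, and set $s=t_j\gamma$.

By (2) and (I3), $E_s|M_i^{t_j}|=O(1)$ for $i<j$. Since $E_s|H|=O(1)$ and $\omega_j(t_j)\ne0$, property (I2) gives $E_s[|H_j|\mathbf 1_{A_j}]=O(1)$. By Markov's inequality and (I1), there is a constant $\lambda$ with $P_s(|H_j|>\lambda)\le2\varepsilon_j<1/2$.

Apply Lemma C to obtain $\tilde H_j$ on a graph $G_j'$, with visit probabilities $p_v'$. Let $c_j=E_s[\tilde H_j]$, and let $d_v^{(j)}$ be the slopes of $\tilde H_j$ for bias $s$. By Lemmas C and A,
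$$c_j=O(1),\qquad\sum_vp_v'(s)(d_v^{(j)})^2=O(1),\qquad \gamma\sum_vp_v'(s)|d_v^{(j)}|=O\big((N\gamma^{\alpha_{j+1}})^{1/2}\big). \tag{4}$$
To check the last estimate for $j=0$, use the square-root bound of Lemma A and $\alpha_1=2$. For $j\ge1$, use the cube-root bound, (I4), and the identity
$$\gamma\,N^{1/3}\,(N\gamma^{\alpha_j})^{1/6}=(N\gamma^{2+\alpha_j/3})^{1/2}.$$

Let $G_{j+1}$ be the balanced pruning of $G_j'$ given by Lemma B. On it, define
$$H_{j+1}=\gamma\sum_vI_v\,d_v^{(j)},$$
which is an LBP with label $\gamma d_v^{(j)}$ at each inner node $v$.

The inner nodes of $G_{j+1}$ satisfy $p_v(t\gamma)\le2p_v(s)\le2p_v'(s)$. So (4) gives (I4) and the new case of (I3). The old cases of (I3) survive pruning.

For (I1), Lemma C, inequality (3) and Lemma B give
$$P_{t\gamma}(A_{j+1}^c)\le\varepsilon_j+(20\varepsilon_j+\rho)+2|\mathcal T|^2\sqrt\rho\le\varepsilon_{j+1}$$
for small $\gamma$.

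On $A_{j+1}$, the path is the same in all the graphs built so far, so the earlier $M_i^t$ are unchanged. There, identity (1) gives
$$H_j=\tilde H_j=c_j+\sum_vI_v(\xi_v-t_j\gamma)d_v^{(j)}=M_j^t+(t-t_j)H_{j+1}.$$
Substituting this into (I2) completes the induction.

From now on we work in the balanced graph $G_{k+1}$ and put $A=A_{k+1}$. By (I1), $P_{t\gamma}(A)\ge1-\varepsilon$. By (I4) and the hypothesis on $N$, we have $E_{t\gamma}|H_{k+1}|\to0$. Therefore
$$E_{t\gamma}[H\mathbf 1_A]=\sum_{i=0}^k\omega_i(t)\,E_{t\gamma}[M_i^t\mathbf 1_A]+o(1). \tag{5}$$

**Step 2: the slopes of $\mathbf 1_A$ hardly depend on the type.** Let $s=t\gamma$ and $s'=t'\gamma$ for two types $t,t'$. Write $e_v$ and $e_v'$ for the slopes of $\mathbf 1_A$ for these two biases. We claim that
$$\sum_vp_v(s')(e_v-e_v')^2=O(\rho^2). \tag{6}$$

Let $g_v$ be the probability under $P_s$ that a path started at $v$ ends at a leaf of $G_0$, minus the same probability under $P_{s'}$. Then $g$ vanishes at the leaves. By (3) for the graph rooted at $v$, we have $|g_v|\le\rho$. When the path leaves $v$, the value of $g$ changes by
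$$(\xi_v-s)e_v-(\xi_v-s')e_v'=(s'-s)e_v+(\xi_v-s')(e_v-e_v').$$
Under $P_{s'}$, the conditional expected change of $g^2$ at $v$ is thus at least
$$2g_v(s'-s)e_v+(1-s'^2)(e_v-e_v')^2.$$
The total change of $g^2$ along a path is $-g_{\rm root}^2\le0$. Hence
$$(1-s'^2)\sum_vp_v(s')(e_v-e_v')^2\le2\rho\,|s-s'|\sum_vp_v(s')|e_v|\le4\rho^2.$$
The last step uses $p_v(s')\le2p_v(s)$ and the bound $\sum_vp_v(s)|e_v|\le2N^{1/3}$ from Lemma A. This proves (6).

**Step 3: the coefficients hardly depend on the type.** By (1) for $\mathbf 1_A$, and by (2),
$$E_s[M_i^t\mathbf 1_A]=c_iP_s(A)+(1-s^2)\sum_vp_v(s)\,d_v^{(i)}e_v .$$
By Cauchy–Schwarz, (I3) and Lemma A, we have $\sum_vp_v(s)|d_v^{(i)}e_v|=O(1)$. We pass from $t$ to $t'$ by three replacements.

- Replacing $P_s(A)$ by $P_{s'}(A)$ costs $O(\rho)$, by (3).
- Replacing $(1-s^2)p_v(s)$ by $(1-s'^2)p_v(s')$ costs $o(1)$, because the graph is balanced.
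- Replacing $e_v$ by $e_v'$ costs $O(\rho)$, by Cauchy–Schwarz, (I3) and (6).

So $E_{t\gamma}[M_i^t\mathbf 1_A]=\mu_i+o(1)$, where $\mu_i=O(1)$ does not depend on $t$. Also $P_{t\gamma}(A)=P_{t_0\gamma}(A)+o(1)$. Dividing (5) by $P_{t\gamma}(A)$ proves the lemma with
$$Q=\frac{1}{P_{t_0\gamma}(A)}\sum_{i=0}^k\mu_i\,\omega_i.\qquad∎$$

### II.5 Proofs of Theorem 1 and Corollary 1

*Part 1.* The case $k=0$ is trivial. Otherwise fix $Q(t)=\sum_{j\le k}a_jt^j$. By Lemma 1, the program $\sum_ja_jU_j$ has size $O(\gamma^{-\alpha_k})$, mean $Q(t)+o(1)$ and bounded variance. Within size $N$ we can average a number of independent copies that tends to infinity. The average $H$ satisfies $E_{t\gamma}|H-Q(t)|\to0$. By (L1), $\operatorname{Reg}(H)\to\sum_t\pi_tD_{b_t}(Q(t))$. Take the infimum over $Q$.

*Part 2.* If $|\mathcal T|\le k+1$, then $R_k=0$ by interpolation. Otherwise it suffices to consider programs with $\operatorname{Reg}(H)\le\operatorname{Reg}(0)$. By (L2), these satisfy $E_{t\gamma}|H|=O(1)$. Lemma 2, Jensen's inequality and (L1) give
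$$\operatorname{Reg}(H)\ge(1-\varepsilon)\sum_t\pi_tD_{b_t}\big(E_{t\gamma}[H\mid A]\big)\ge(1-\varepsilon)R_k-o(1).$$
Let $\varepsilon\to0$.

*The smallest size.* Let $N_\gamma$ be the smallest size at which regret at most $\theta$ is attained. If $N_\gamma\gamma^{\alpha_k}\to\infty$ along some sequence, then part 1 applied to $N_\gamma-1$ contradicts minimality. If $N_\gamma\gamma^{\alpha_k}\to0$ along some sequence, then part 2 for $k-1$ contradicts $\theta<R_{k-1}$. This proves Theorem 1. ∎

*Corollary 1.* By (L2), the infimum defining $R_k$ is attained. It is zero exactly when some $Q$ of degree at most $k$ equals $z_{1-\eta}$ on the positive types and $z_\eta$ on the negative ones. Such a $Q$ exists for $k=n-1$.

Any such $Q$ is nonconstant. By Rolle's theorem, $Q'$ vanishes between consecutive types of the same sign, which gives $n-2$ distinct zeros. So $\deg Q\ge n-1$. Hence $R_{n-1}=0<R_{n-2}$, and Theorem 1 applies with $k=n-1$. ∎

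### II.6 Proof of Theorem 2

Note that $\beta=\alpha_{2r-1}$.

**The profile.** For a large constant $K$, let
$$\mathcal T=\{\pm1,\pm K,\pm2K,\dots,\pm(r-1)K\},\qquad \nu_t=\frac{(-1)^{r-1}}{\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')}.$$
Up to a common sign, these are the coefficients of the divided difference of order $2r-1$. Therefore
$$\sum_t\nu_tQ(t)=0\qquad\text{whenever }\deg Q\le2r-2. \tag{7}$$
As $K\to\infty$, $\nu_1=-\nu_{-1}$ is positive and of order $K^{-(2r-2)}$. All other $\nu_t$ are $O(K^{-(2r-1)})$.

Choose $q\in(\eta,1-\eta)$ such that $z_q\ne0$ and $(q-\eta)/(1-2\eta)$ is within $\delta/2$ of $1/2$. This is possible because $p\mapsto z_p$ is strictly increasing. Let $b_t$ be the posteriors under noise at rate $\eta$, and define
$$q_t=\begin{cases}q&\text{if }t\nu_t>0,\\ \mathbf 1_{t>0}&\text{if }t\nu_t<0,\end{cases}\qquad\qquad \pi_t=\frac{c\,\nu_t}{b_t-q_t},$$
where $c>0$ makes the $\pi_t$ sum to 1. In each of the four sign cases, $b_t-q_t$ has the sign of $\nu_t$. So $\pi_t>0$.

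As $K\to\infty$, we have $\pi_1\to(q-\eta)/(1-2\eta)$ and $\pi_1+\pi_{-1}\to1$. Since $q_{\pm1}=q$, it follows that
$$\sigma:=\sum_t\pi_tD_{q_t}(z_q)\to0 .$$
Also $D_q(0)>0$, because $z_q\neq0$. Fix $K$ so large that
$$\min\{\pi_1,\pi_{-1}\}-\sigma/D_q(0)\ge1/2-\delta. \tag{8}$$

**Part (a).** Take the chain $H=\frac a{N\gamma}\sum_{i\le N}x_i$ with $a=(N\gamma^2)^{1/4}\to\infty$. Under type $t$, it has mean $at$ and variance at most $a^{-2}$. Its clean error tends to 0 by Chebyshev's inequality. Its noise-free regret tends to 0 by (L1).

**Part (b).** Put $\Gamma=\sum_t\pi_t(\underline L(q_t)-\underline L(b_t))$, and recall that $\pi_t(b_t-q_t)=c\nu_t$. By (L3) and (7), the constant $z_q$ has regret $\Gamma+\sigma$. So $\operatorname{Reg}(H)\le\Gamma+\sigma$, and (L2) gives $E_{t\gamma}|H|=O(1)$.

Apply Lemma 2 with $k=2r-2$ and any $\varepsilon\in(0,1)$. By (7), $\sum_t\nu_tE_{t\gamma}[H\mid A]=o(1)$. Using (L1) and (L3),
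$$\frac{\Gamma+\sigma}{1-\varepsilon}\ \ge\ \sum_t\pi_tE_{t\gamma}[D_{b_t}(H)\mid A]\ =\ \Gamma+\sum_t\pi_tE_{t\gamma}[D_{q_t}(H)\mid A]+o(1).$$

Let $u\in\{\pm1\}$ be the type whose sign is opposite to that of $z_q$. By convexity, $D_q(z)\ge D_q(0)$ whenever $uz\ge0$. Keeping only the term $t=u$, we obtain
$$\pi_u\,P_{u\gamma}(uH>0)\le\varepsilon+\frac1{D_q(0)}\left(\frac{\Gamma+\sigma}{1-\varepsilon}-\Gamma\right)+o(1).$$
Let $\gamma\to0$ and then $\varepsilon\to0$. The left side has limit superior at most $\sigma/D_q(0)$. The clean error is at least $\pi_u-\pi_uP_{u\gamma}(uH>0)$, so (8) finishes the proof of (b).

**Part (c).** There are $2r$ types, so $R_{2r-1}=0$. Part 1 of Theorem 1 gives $\operatorname{Reg}^*(N)\to0$. Each $D_{b_t}$ is convex and has the unique zero $z_{b_t}$. Hence, if $\operatorname{Reg}(H)\to0$, then $H\to z_{b_t}$ in probability under each type $t$. If $z_\eta<0<z_{1-\eta}$, this limit has the sign of $t$, and the clean error tends to 0. ∎
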